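# THE PRICE OF GRAM MATRIX COMPRESSION IN BLOCK-HANKEL STRUCTURED TOTAL LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total least squares and the standard subspace identification algorithms see a record of $T$ samples only through the Gram matrix of a block-Hankel matrix with $L$ block columns. We determine how closely any method restricted to this information can approach the structured total least squares optimum in the worst case. For models of order $N$ with at least one input and $N<L\le T/2$, the best possible cost ratio is $(T/L)^{2N}$, up to factors depending only on the model dimensions. For $L\le N$ and large $T$, no finite ratio is possible. The lower bound comes from two records with identical Gram matrices, each close to a trajectory of a stable system, that no single model fits. The upper bound comes from a local-to-global misfit inequality that is uniform over the model class. For models without inputs, the exponent is shown to lie between $2N-1$ and $2N$.

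**Key words.** structured total least squares, subspace identification, block-Hankel matrix, approximation ratio, lower bound

**AMS subject classifications.** 15A06, 65F20, 93B30

## 1. Introduction.

After elimination of the corrections, the *total least squares* (TLS) problem for $AX\approx B$ reads

$$\min_X\ \operatorname{trace}\big((X_{\rm ext}^\top X_{\rm ext})^{-1}X_{\rm ext}^\top C^\top C X_{\rm ext}\big),\qquad C:=[A\ \ B],\quad X_{\rm ext}:=\begin{bmatrix}X\\-I\end{bmatrix}.\tag{1.1}$$

The data enter only through $C^\top C$. They can therefore be compressed once, and all later work is independent of the sample size.

In system identification $C$ is block-Hankel, and preserving this structure leads to the *structured total least squares* (STLS) problem [7, 8]. Markovsky, Van Huffel, and Pintelon [6] showed that an STLS iteration can be carried out in time linear in the sample size; see [10] for extensions. Each of their iterations returns to the raw data. Subspace methods [12], in contrast, work with the Gram matrix of a deeper block-Hankel matrix, or equivalently with its triangular factor. In [6, sect. 6.1], STLS is used to refine a subspace estimate, and the two estimates are observed to be close on long records.

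This raises two questions. Can the method of [6] be improved by a Gram matrix compression as in (1.1), with little loss of accuracy? And how much can STLS gain over the best conceivable subspace method?

Earlier analyses concern particular algorithms. They include asymptotic statistical theory [2], counterexamples to consistency [5], and deterministic perturbation bounds for sums of exponentials [1]. Closest to our upper bound is the generalized Koopmans–Levin method [11], whose windowed cost interpolates between TLS and maximum likelihood. For one output and the shortest window, comparing the two costs amounts to bounding the condition number of a banded Toeplitz matrix [3], [10, sect. 6]. We are not aware of an earlier lower bound covering all methods based on the Gram matrix, or of a sharp comparison for general depth and several outputs.

In this paper, both questions are answered up to constant factors for models with at least one input. With $T$ samples, order $N$, and depth $N<L\le T/2$, the unavoidable worst-case loss is of order $(T/L)^{2N}$. The exponent depends on the order of the model, whereas the block bandwidth exploited in [6] depends only on its lag.

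We write $\|\cdot\|$ for the Euclidean or $\ell_2$ norm, $\operatorname{dist}$ for the corresponding distance, and $\sigma$ for the shift, $(\sigma v)(t)=v(t+1)$. A *window* of a sequence is its restriction to an interval of integers. The symbol $c_N$ denotes positive constants that depend only on $N$ and may change from line to line.

## 2. The compressed STLS problem.

A *record* is a sequence $w\in(\mathbb R^q)^T$, where $q=\mu+d$. The first $\mu\ge0$ channels are inputs and the last $d\ge1$ are outputs. Let $\mathcal H_L(w)$ be the matrix with rows

$$\big[\,w(t)^\top\ \cdots\ w(t+L-1)^\top\big],\qquad t=1,\dots,T-L+1,$$

and let $\Phi_L(w):=\mathcal H_L(w)^\top\mathcal H_L(w)$.

Fix a lag $s\ge1$ and consider the STLS problem with data matrix $C=\mathcal H_{s+1}(w)$ and $d$ right-hand sides. Partition $X_{\rm ext}^\top=[R_0\ \cdots\ R_s]$, with $R_i\in\mathbb R^{d\times q}$. Let $\mathcal B_k(X)$ be the space of sequences $v$ of length $k$ that satisfy $\sum_iR_iv(t+i)=0$ for $1\le t\le k-s$. The recursion determines the outputs from the inputs and the first $s$ output samples. Hence every solution can be continued in time, and

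$$\dim\mathcal B_k(X)=\mu k+N\quad\text{for }k\ge s,\qquad\text{where }N:=ds.\tag{2.1}$$

The cost function of [6, Thm. 2.3] and its infimum are

$$f_0(X;w)=\operatorname{dist}^2\big(w,\mathcal B_T(X)\big),\qquad f_*(w):=\inf_Xf_0(X;w).$$

If $\hat w$ is a trajectory of any state space system of order $N$ with $\mu$ inputs and $d$ outputs, then

$$f_*(w)\le\|w-\hat w\|^2.\tag{2.2}$$

Indeed, an arbitrarily small change of the system matrices makes the first $s$ block rows of the observability matrix nonsingular. The state at time $t$ is then a linear function of the samples at times $t,\dots,t+s-1$. Thus the perturbed trajectory lies in some $\mathcal B_T(X)$.

PROBLEM 2.1 (compressed STLS). *A method of depth $L$ is any map $\Phi\mapsto\hat X(\Phi)$, possibly depending on $T$. Find $\rho(T,L)$, the infimum of the numbers $\rho\ge1$ for which some method of depth $L$ satisfies*

$$f_0\big(\hat X(\Phi_L(w));w\big)\le\rho f_*(w)\qquad\text{for all records with }f_*(w)>0.$$

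No limit is placed on the computational effort of the method.

THEOREM 2.2 (price of compression). *There are $c>0$ and $T_0$, depending only on $\mu,d,s$, such that the following hold.*

1. *If $N<L\le T/2$, then $\rho(T,L)\le c_N(T/L)^{2N}$.*
2. *If $\mu\ge1$ and $N<L\le T/2$, then $\rho(T,L)\ge c\,(T/L)^{2N}$.*
3. *If $\mu\ge1$, $L\le N$, and $T\ge T_0$, then $\rho(T,L)=\infty$.*
4. *If $\mu=0$ and $N<L\le T/2$, then $\rho(T,L)\ge c\,(T/L)^{2N-1}$.*

Part 1 is proved in section 3, parts 2 and 3 in section 4, and part 4 in section 5. The next example shows why a depth that merely exceeds the lag is insufficient.

*Example* 1. Take $\mu=1$, $d=2$, and $s=1$, so that $N=2$. Let $u$ be a unit impulse at a time $t_0$ away from the ends of the record. Let $y_1$ be plus or minus a unit impulse at $t_0+2$, and let $y_2=0$. Both signs give the same $\Phi_2$. The lag one model

$$y_2(t+1)=\varepsilon u(t),\qquad y_1(t+1)=\pm y_2(t)/\varepsilon$$

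fits the corresponding record with cost at most $\varepsilon^2$. A model close to both records, however, is close to each of the two impulses separately. Its five-dimensional space $\mathcal B_3$ would then nearly contain six orthonormal vectors, which is impossible.

## 3. Properties of the windowed cost function.

Fix $X$ and $w$. For an interval $I\subseteq[1,T]$, define

$$E(I):=\operatorname{dist}^2\big(w|_I,\mathcal B_{|I|}(X)\big).$$

Windows of trajectories are trajectories, so $E(I)\le E(I')$ when $I\subseteq I'$. Put $b:=\lfloor L/2\rfloor$ and $I_t:=[t,t+b-1]$, and define

$$F(X):=\frac1L\sum_{t=1}^{T-L+1}E([t,t+L-1])+\big|E(I_1)-E(I_{T-L+2})\big|+\big|E(I_{L-b})-E(I_{T-b+1})\big|.\tag{3.1}$$

The first term is a windowed cost of the type used in [11]. It gives little weight to the ends of the record, and the other two terms compensate for this.

THEOREM 3.1 (comparison of the cost functions). *Let $N<L\le T/2$. The function $F$ depends on $w$ only through $\Phi_L(w)$, and for all $X$ and $w$,*

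$$\tfrac13F(X)\le f_0(X;w)\le c_N(T/L)^{2N}F(X).\tag{3.2}$$

The main step is the following lemma for windows of length $N+1$. Its constant does not depend on the number of channels. This allows us to treat long windows by grouping consecutive samples into vectors.

For $z=(z_0,\dots,z_N)$, write $\pi_-z:=(z_0,\dots,z_{N-1})$ and $\pi_+z:=(z_1,\dots,z_N)$.

LEMMA 3.2. *Let $V$ be a finite-dimensional complex inner product space and $\nu\ge0$ an integer. Let $Z\subseteq V^{N+1}$ and $Y\subseteq V^N$ be subspaces with*

$$\pi_\pm Z\subseteq Y,\qquad\dim Z=\nu(N+1)+N,\qquad\dim Y=\nu N+N.$$

*Let $w\in V^T$, $T>N$, have windows $W(t):=w|_{[t,t+N]}$. Then there is $\hat w\in V^T$, with all its windows of length $N+1$ in $Z$, such that*

$$\|w-\hat w\|^2\le c_NT^{2N}\sum_{t=1}^{T-N}\operatorname{dist}^2(W(t),Z).$$

*Proof. Step 1: a well-conditioned frequency.* For $\lambda^{N+1}=1$, let $Q_\lambda$ be the orthogonal projector onto $\{(v,\lambda v,\dots,\lambda^Nv):v\in V\}$. These $N+1$ projectors sum to the identity. Let $P$ be the orthogonal projector onto $Z$. By averaging, some $\lambda$ satisfies

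$$\operatorname{trace}(PQ_\lambda P)\le\nu+\frac N{N+1}.\tag{3.3}$$

Multiplying the $t$th sample of every sequence by $\lambda^{-t}$ preserves the hypotheses and all distances. We may therefore assume $\lambda=1$.

The kernel of $\Delta:=\pi_+-\pi_-:Z\to Y$ consists of the constant sequences in $Z$. Its dimension is at least $\dim Z-\dim Y=\nu$, and it is at most $\nu$ by (3.3). Hence $\Delta$ is onto, and its kernel is $\{(v,\dots,v):v\in U\}$ for a subspace $U\subseteq V$ of dimension $\nu$.

If $z\in Z$ is a unit vector orthogonal to the kernel, then (3.3) gives $\|Q_1z\|^2\le N/(N+1)$. Consequently

$$\frac1{N+1}\le\|z-Q_1z\|^2\le\sum_{j=1}^N\|z_j-z_0\|^2\le N^2\|\Delta z\|^2.\tag{3.4}$$

Thus $\Delta$ has a right inverse $S:Y\to Z$ of norm at most $\kappa:=N\sqrt{N+1}$.

*Step 2: the components in $U$ can be prescribed.* Let $\Pi$ be the orthogonal projector onto $U$, applied to each sample. We construct a right inverse $J$ of $\Pi:Z\to U^{N+1}$ with $\|J\|\le c_N$.

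For $v\in U$, put

$$z^0(v):=(v,\dots,v),\qquad z^{i+1}(v):=S\pi_-z^i(v).$$

For $i\le N$ we have $\|z^i(v)\|\le c_N\|v\|$. Since $\Delta z^{i+1}=\pi_-z^i$, all differences of order $i$ of $z^i(v)$ equal $v$.

Given $u\in U^{N+1}$, start with the remainder $u$ and proceed through $i=N,N-1,\dots,0$. At stage $i$, the differences of order $i$ of the remainder have a common value $v_i\in U$. Subtracting $\Pi z^i(v_i)$ makes them vanish, so the same property holds at the next stage. The final remainder is zero, and each stage multiplies the norm of the remainder by at most $c_N$. Hence $Ju:=\sum_iz^i(v_i)$ is as required.

*Step 3: a recursion of size $N$.* Put $Z_0:=Z\cap\ker\Pi$ and $Y_0:=Y\cap\ker\Pi$. By Step 2, $\Pi Z=U^{N+1}$, and therefore $\Pi Y=U^N$. It follows that $\dim Z_0=\dim Y_0=N$. The contractions $\pi_\pm$ map $Z_0$ into $Y_0$. Moreover, $Z_0$ is orthogonal to $\ker\Delta$, so by (3.4) the singular values of $\Delta:Z_0\to Y_0$ are at least $1/\kappa$.

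By the generalized Schur decomposition [4], there are orthonormal bases of $Z_0$ and $Y_0$ in which both $\pi_+$ and $\pi_-$ are upper triangular. Their entries have modulus at most one. Their diagonal entries $\alpha_i$ and $\beta_i$ satisfy $|\alpha_i-\beta_i|\ge1/\kappa$, so $\max(|\alpha_i|,|\beta_i|)\ge1/(2\kappa)$.

Consider the scalar equation $\alpha_ix(t)-\beta_ix(t+1)=r(t)$ on at most $T$ time points. Solve it forward from zero if $|\beta_i|\ge|\alpha_i|$, and backward from zero otherwise. The solution is a convolution of $r$ with at most $T$ coefficients of modulus at most $2\kappa$. Hence $\|x\|\le2\kappa T\|r\|$.

Back substitution through the $N$ rows now shows that, for every $Y_0$-valued $\xi$, the equation

$$\pi_+\delta(t)-\pi_-\delta(t+1)=\xi(t),\qquad1\le t<T-N,\tag{3.5}$$

has a $Z_0$-valued solution with $\|\delta\|\le c_NT^N\|\xi\|$.

*Step 4: joining the windows.* Define

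$$z(t):=PW(t)+J\Pi\big(W(t)-PW(t)\big)\in Z.$$

Then $\Pi z(t)=\Pi W(t)$ and $\|z(t)-W(t)\|\le c_N\operatorname{dist}(W(t),Z)$. Since $\pi_+W(t)=\pi_-W(t+1)$, the mismatch

$$\xi(t):=\pi_+z(t)-\pi_-z(t+1)$$

lies in $Y_0$, and $\|\xi\|\le2\|z-W\|$.

Take $\delta$ from (3.5). The vectors $z(t)-\delta(t)\in Z$ agree on their overlaps, so they are the windows of a single sequence $\hat w$. Finally,

$$\|w-\hat w\|\le\|W-z\|+\|\delta\|\le c_NT^N\|W-z\|.\qquad∎$$

Apply the lemma with $V=(\mathbb C^q)^k$ and $\nu=\mu k$, taking for $Z$ and $Y$ the complexifications of $\mathcal B_{(N+1)k}(X)$ and $\mathcal B_{Nk}(X)$. The dimension hypotheses hold by (2.1). Any $s+1$ consecutive samples lie in $N+1$ consecutive groups of $k$ samples, so the real part of $\hat w$ is a trajectory. For a record of length $T'k$ with $T'>N$, we obtain

$$E([1,T'k])\le c_N(T')^{2N}\sum_{j=0}^{T'-N-1}E(J_j),\qquad J_j:=[jk+1,(j+N+1)k].\tag{3.6}$$

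*Proof of Theorem* 3.1. Let $P_k$ be the orthogonal projector onto $\mathcal B_k(X)^\perp$. The sum in (3.1) equals $\operatorname{trace}(P_L\Phi_L)$. For $0\le j\le L-b$, the sum $\Sigma_j:=\sum_{t=1}^{T-L+1}E(I_{t+j})$ is the trace of $P_b$ times a principal submatrix of $\Phi_L$. The last two terms of (3.1) are $|\Sigma_1-\Sigma_0|$ and $|\Sigma_{L-b}-\Sigma_{L-b-1}|$. Thus $\Phi_L$ determines $F$.

Let $e$ be the residual of the projection of $w$ onto $\mathcal B_T(X)$. Then $E(I)\le\|e|_I\|^2$, so each of the three terms of (3.1) is at most $\|e\|^2=f_0$. This proves the left inequality in (3.2).

For the right inequality, call the intervals of length $L$ in $[1,T]$ *full*. An interval $I=[i,j]$ with $|I|\le L$ is contained in exactly

$$\min\{\,i,\ T-j+1,\ L-|I|+1,\ T-L+1\,\}\tag{3.7}$$

full intervals. For $I_{T-L+2}$ and $I_{L-b}$ this number is at least $L/2$. The misfit on each of them is therefore at most twice the first term of (3.1). Using the other two terms, we get

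$$E(I_1)\le2F,\qquad E(I_{T-b+1})\le2F.\tag{3.8}$$

If $L<2N+4$, use (3.6) with $k=1$. Every $J_j$ lies in a full interval, and a full interval contains at most $L$ of them. The sum in (3.6) is thus at most $L^2F$, which proves (3.2) in this case.

Otherwise, put $k:=\lfloor L/(2N+4)\rfloor$ and $T':=\lceil T/k\rceil$. Then $(N+2)k\le b$ and $L/k\le4N+8$. Extend $w$ to length $T'k$ by continuing the trajectory that fits it best on $I_{T-b+1}$.

The first interval $J_0$ lies in $I_1$, and the last two intervals $J_j$ start no earlier than $T-b+1$. By (3.8), these three contribute at most $6F$ to the sum in (3.6). By (3.7), every other $J_j$ lies in at least $k$ full intervals, while a full interval contains at most $L/k$ of them. Their total contribution is at most $(L/k)^2F$. Since $T'\le c_NT/L$, (3.2) follows. ∎

*Proof of Theorem* 2.2, *part* 1. If $f_*(w)>0$, then $\inf F>0$ by (3.2). Choose $\hat X$ with $F(\hat X)\le2\inf F$ and apply both inequalities in (3.2). ∎

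## 4. Records with equal Gram matrices.

The lower bound holds even if the method may return a model of higher order. By a *model of order at most $N'$* we mean a family of subspaces $\mathcal B_k\subseteq(\mathbb R^q)^k$, $k\ge1$, that is closed under taking windows and satisfies $\dim\mathcal B_k\le\mu k+N'$. This includes every state space system of order at most $N'$. For $N'\ge N$, it includes every $\mathcal B(X)$.

THEOREM 4.1 (indistinguishable records). *Let $\mu\ge1$ and $N'\ge N$. There are positive $c_1,c_2,c_3$, depending only on $\mu,d,s,N'$, with the following property. For $L\ge1$, $T\ge c_1L$, and $0<\varepsilon\le1$, there exist records $w^{(1)},w^{(2)}$ with $\|w^{(i)}\|^2\le c_2$ and $f_*(w^{(i)})>0$ such that*

(a) *$\Phi_L(w^{(1)})=\Phi_L(w^{(2)})$, and this matrix is positive definite;*

(b) *each record is within squared distance $c_2(L/T)^{2N}+q\varepsilon^2$ of a trajectory of a stable system of order $N$, and within squared distance $q\varepsilon^2$ if $L\le N$;*

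(c) *every model of order at most $N'$ is at squared distance at least $c_3$ from one of the records.*

We need three lemmas. The first excludes a common model, the second gives exact trajectories with nearly equal correlations, and the third removes the remaining difference.

For an integer $M$, put $h:=1/M$ and define, on finitely supported sequences on $\mathbb Z$,

$$D:=(\sigma-1)/h,\qquad\Lambda:=D^*D=(2-\sigma-\sigma^{-1})/h^2.$$

A function $f$ is sampled as $f_h(t):=h^{1/2}f(th)$. For smooth, compactly supported $f$, Taylor's formula gives

$$\big\|D^i(D^*)^jf_h-(-1)^j(f^{(i+j)})_h\big\|\to0\qquad\text{as }M\to\infty.\tag{4.1}$$

The correlation sequence of $v$ is $r_v(k):=\sum_tv(t+k)v(t)^\top$.

LEMMA 4.2. *Let $f_1,\dots,f_l:[0,1]\to\mathbb R^{\mu+1}$ be smooth. Suppose that no nonzero polynomial row vector $p$ of degree at most $N'$ satisfies $p(\mathrm d/\mathrm dx)f_j=0$ for all $j$. For each large $M$, let $v_1,\dots,v_l$ be records of length $M$ such that the first $\mu+1$ channels of $v_j$ are within distance $o(1)$ of $(f_j)_h|_{[1,M]}$. Then there is $c>0$ such that*

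$$\max_j\operatorname{dist}(v_j,\mathcal B_M)\ge c$$

*for all large $M$ and all models of order at most $N'$.*

*Proof.* We have $\dim\mathcal B_{N'+1}<(\mu+1)(N'+1)$. Hence the first $\mu+1$ channels of all trajectories of a model satisfy a common nontrivial difference equation of order at most $N'$. Write it as $p(D)\hat v=0$, with the coefficient vector of $p$ of unit norm.

Suppose the lemma fails. Along a sequence $M\to\infty$ we then have such polynomials $p$ and solutions $\hat v_j$ with $\|\hat v_j-(f_j)_h\|\to0$. Pass to a subsequence on which $p\to p_\infty\ne0$. For $\chi\in C_c^\infty(0,1)$ and large $M$,

$$0=\langle p(D)\hat v_j,\chi_h\rangle=\langle\hat v_j,p(D^*)^\top\chi_h\rangle.$$

By (4.1), the right-hand side tends to $\int_0^1f_j^\top p_\infty(-\mathrm d/\mathrm dx)^\top\chi$. Thus $p_\infty(\mathrm d/\mathrm dx)f_j=0$ for every $j$, a contradiction. ∎

Fix a nonzero real $\gamma\in C_c^\infty(0,1)$ and put $g:=\gamma_h$. Taking Fourier transforms shows that $\gamma,\gamma',\gamma'',\dots$ are linearly independent. We use the classical device of matching moments by an orthogonal polynomial, together with the Fejér–Riesz theorem [9, sect. 1.2]. The latter states that a strictly positive cosine polynomial of degree $N$ equals $|\tilde a(e^{\mathrm i\omega})|^2$ for a real polynomial $\tilde a$ of degree $N$ with positive leading coefficient and all zeros in the open unit disc.

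LEMMA 4.3. *There are $\beta,c>0$ and, for all large $M$, a real polynomial $a$ of degree $N$ such that the input/output pairs*

$$v^{(1)}:=\big(a(D)g,\ \beta g\big),\qquad v^{(2)}:=\big(\beta g,\ a(D^*)g\big)$$

*have the following properties.*

1. *Each is a trajectory of a stable system of order $N$.*
2. *As $M\to\infty$, $a$ converges to a polynomial $a_\infty$ with $a_\infty(z)a_\infty(-z)\not\equiv\beta^2$.*
3. *$r_{v^{(1)}}-r_{v^{(2)}}=\operatorname{diag}(\theta,-\theta)$, where $\theta$ is even and vanishes for $|k|<N$. For every $L\ge1$, with $\eta=c(L/M)^{2N}$,*

$$|\theta(k)|\le\eta\quad(|k|<L),\qquad|\theta(k+1)-\theta(k)|\le\eta/L\quad(1-L\le k\le L-2).\tag{4.2}$$

*Proof.* By (4.1), the Gram matrix of $g,\Lambda g,\dots,\Lambda^Ng$ has a positive definite limit. For large $M$, there is therefore a unique monic polynomial $\psi$ of degree $N$ with

$$\langle\psi(\Lambda)g,\Lambda^jg\rangle=0,\qquad j=0,\dots,N-1,\tag{4.3}$$

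and it converges to a monic polynomial $\psi_\infty$. Choose $\beta$, independent of $M$, so that $\beta^2+\psi\ge1$ on $[0,\infty)$. The Fejér–Riesz theorem gives $\tilde a$ such that $a(z):=\tilde a(1+hz)$ satisfies

$$a(D^*)a(D)=\beta^2+\psi(\Lambda).\tag{4.4}$$

The pair $v^{(1)}$ obeys $\tilde a(\sigma)y=\beta u$, and $v^{(2)}$ obeys $y=\beta^{-1}\tilde a(\sigma^{-1})u$. These are a stable all-pole system and a finite impulse response system, which proves property 1.

By (4.3) and (4.4), $\|a(D)g\|=\beta\|g\|$. The Gram matrix of $g,Dg,\dots,D^Ng$ has a positive definite limit, so the coefficients of $a$ are bounded. Evaluating the symbols in (4.4) at $e^{\mathrm i\omega h}$ shows that any limit point satisfies

$$|a_\infty(\mathrm i\omega)|^2=\beta^2+\psi_\infty(\omega^2).$$

Such a limit point has degree $N$, a positive leading coefficient, and all zeros in the closed left half-plane. These conditions determine it uniquely, which proves property 2.

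The cross-correlations of the two pairs coincide, because

$$\langle\sigma^ka(D)g,\beta g\rangle=\langle\sigma^k\beta g,a(D^*)g\rangle.$$

By (4.4), the autocorrelations differ by $\theta$ and $-\theta$, where $\theta(k):=\langle\sigma^k\psi(\Lambda)g,g\rangle$. This sequence is even. Since $\sigma^k+\sigma^{-k}$ is a polynomial of degree $|k|$ in $\Lambda$, (4.3) gives $\theta(k)=0$ for $|k|<N$.

To prove (4.2), put $\theta_j:=(2-\sigma-\sigma^{-1})^j\theta$. Then

$$\theta_j(k)=h^{2j}\langle\sigma^k\psi(\Lambda)g,\Lambda^jg\rangle.$$

Hence $|\theta_N|\le ch^{2N}$ everywhere, and $\theta_j(0)=0$ for $j<N$. By evenness,

$$\theta_j(k+1)-\theta_j(k)=-\tfrac12\theta_{j+1}(0)-\sum_{i=1}^k\theta_{j+1}(i),\qquad k\ge0.$$

If $j<N$ and $|\theta_{j+1}|\le\tau$ on $[-L,L]$, then on this interval the increments of $\theta_j$ have modulus at most $L\tau$, and $|\theta_j|\le L^2\tau$. Descending from $j=N-1$ to $j=0$ gives (4.2). ∎

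LEMMA 4.4. *Let $\theta$ be real and even and satisfy* (4.2) *with some $\eta\ge0$. There are real scalar sequences $e_+$ and $e_-$, supported in an interval of length $3L$, such that $\|e_\pm\|^2\le6\eta$ and*

$$r_{e_+}(k)-r_{e_-}(k)=\theta(k)\qquad\text{for }|k|<L.$$

*Proof.* If $\eta=0$, take $e_\pm=0$. Otherwise, let $\alpha$ be the indicator sequence of $[0,L-1]$. Define $v:=\theta(1-L)/L$ on $[1-L,0]$,

$$v(k+L):=v(k)+\theta(k+1)-\theta(k)\qquad(1-L\le k\le L-2),$$

and $v:=0$ elsewhere. Then $\langle\sigma^kv,\alpha\rangle=\theta(k)$ for $|k|<L$. Each value of $v$ involves at most two increments of $\theta$, so $|v|\le3\eta/L$.

Put $\tau:=\sqrt{\eta/L}$ and $e_\pm:=\tau\alpha\pm v/(4\tau)$. For $|k|<L$,

$$r_{e_+}(k)-r_{e_-}(k)=\tfrac12\big(\theta(k)+\theta(-k)\big)=\theta(k).$$

Also $\|e_\pm\|\le(1+3\sqrt3/4)\sqrt\eta\le\sqrt{6\eta}$. ∎

*Proof of Theorem* 4.1. Put $M:=\lfloor T/(4q+3)\rfloor$. Choose $c_1$ so large that $M\ge\max(3L,N)$, that Lemmas 4.2 and 4.3 apply below, and that both $v^{(i)}$ are supported in $[1,M]$. Take $e_\pm$ from Lemma 4.4, with $\eta$ as in Lemma 4.3 if $L>N$ and with $\eta=0$ if $L\le N$.

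The records are assembled from the following pieces. Each piece is zero in the channels not listed.

| Channels | Piece of $w^{(1)}$ | Piece of $w^{(2)}$ |
|---|---|---|
| $\mu$ and $\mu+1$ | $v^{(1)}$ | $v^{(2)}$ |
| $\mu$ | $e_-$ | $e_+$ |
| $\mu+1$ | $e_+$ | $e_-$ |
| $i$, one piece for each $i<\mu$ | $g$ | $g$ |
| $i$, one piece for each $i\le q$ | impulse of height $\varepsilon$ | impulse of height $\varepsilon$ |

There are at most $2q+1$ pieces. Place each in its own interval of length $M$, with at least $M$ zeros between these intervals and at both ends of the record.

Because of the zeros, the $(i,j)$th block of $\Phi_L$ is the sum of the correlations of the pieces at lag $i-j$. By Lemmas 4.3 and 4.4, this sum is the same for both records. The impulses contribute $\varepsilon^2I$ to $\Phi_L$, and the other pieces contribute positive semidefinite matrices. This proves (a).

Deleting $e_\pm$ and the impulses changes a record by at most $12\eta+q\varepsilon^2$ in squared norm. What remains is a trajectory of the corresponding system of Lemma 4.3, extended so that it ignores the other inputs and has its other outputs zero. This proves (b). All pieces have bounded norm, so the records do as well.

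For (c), apply Lemma 4.2 to the pieces $v^{(1)}$, $v^{(2)}$, and the $\mu-1$ copies of $g$. Their limits exist by (4.1). If a polynomial row vector $p$ annihilates these limits, the independence of the derivatives of $\gamma$ gives $p_i=0$ for $i<\mu$ and

$$\begin{bmatrix}p_\mu(z)&p_{\mu+1}(z)\end{bmatrix}\begin{bmatrix}a_\infty(z)&\beta\\\beta&a_\infty(-z)\end{bmatrix}=0.$$

The determinant is a nonzero polynomial, so $p=0$. Hence every model stays a fixed distance away from one of these pieces. Each piece is a window of one of the records, and (c) follows.

Finally, the windows of length $N+1$ of either record include $\varepsilon$ times every standard basis vector. Their squared distances to the proper subspace $\mathcal B_{N+1}(X)$ sum to at least $\varepsilon^2$. A sample belongs to at most $N+1$ such windows, so $f_*(w^{(i)})\ge\varepsilon^2/(N+1)>0$. ∎

*Proof of Theorem* 2.2, *parts* 2 *and* 3. Take $N'=N$ and suppose $T\ge c_1L$. A method of depth $L$ returns the same $X$ for both records. By (2.2) and Theorem 4.1,

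$$\rho(T,L)\ge\frac{c_3}{c_2(L/T)^{2N}+q\varepsilon^2},$$

and the first term of the denominator is absent when $L\le N$. Let $\varepsilon\to0$. For $T<c_1L$, part 2 follows from $\rho\ge1$ after decreasing $c$. ∎

The same lower bounds hold for the expected cost of a randomized method, with $c_3$ replaced by $c_3/2$, since its output has the same distribution on both records.

## 5. Models without inputs.

For $\mu=0$, the STLS problem is a block-Hankel low-rank approximation problem. A trajectory can no longer be switched on in the middle of the record, so we use periodicity and time reversal instead.

*Proof of Theorem* 2.2, *part* 4. We may assume that $T/L$ is large. Put $M:=T-L+1$ and $h:=1/M$. Let $G$ be the $N\times N$ upper Jordan block with eigenvalue one, and let $\mathbf e_i$ be the standard basis vectors. The sequence

$$v(t):=h^{1/2}\,\mathbf e_1^\top(I+hG)^t\big((I+hG)^M-I\big)^{-1}\mathbf e_N$$

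is a trajectory of an autonomous system of order $N$. For $1\le t<L$,

$$|v(t+M)-v(t)|=h^{1/2}\binom t{N-1}h^{N-1}(1+h)^{t-N+1}\le3h^{1/2}(Lh)^{N-1}.$$

Let the first channel of $w^{(1)}$ be the $M$-periodic extension of $v|_{[1,M]}$ to $[1,T]$, and let the other channels be zero. Put $w^{(2)}(t):=w^{(1)}(T+1-t)$. Since $I+hG$ is invertible, the reversal of $v$ is also a trajectory of order $N$. By (2.2),

$$f_*(w^{(i)})\le9(Lh)^{2N-1},\qquad i=1,2.\tag{5.1}$$

The matrix $\mathcal H_L$ has exactly $M$ rows, so the nonzero entries of $\Phi_L$ are circular autocorrelations of the first channel. Reversal does not change them. Hence the two Gram matrices are equal.

The first $M$ samples of $w^{(1)}$ and the last $M$ samples of $w^{(2)}$ converge, in the sense of Lemma 4.2, to $f(x)$ and $f(1-x)$, where

$$f(x)=\mathbf e_1^\top e^{xG}(e^G-I)^{-1}\mathbf e_N.$$

The last entry of $(e^G-I)^{-1}\mathbf e_N$ is nonzero, so $f$ is $e^x$ times a polynomial of exact degree $N-1$. A common annihilator of the two limits is therefore divisible by $(z-1)^N(z+1)^N$. Lemma 4.2 with $N'=N$ gives a constant $c>0$ such that

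$$\max_if_0(X;w^{(i)})\ge c\qquad\text{for all }X.\tag{5.2}$$

The two records share the function $F$, so (3.2) and (5.2) imply $f_*(w^{(i)})>0$. Comparing (5.1) with (5.2) completes the proof. ∎

## 6. Applications.

**6.1. The gain of STLS over subspace estimates.** A subspace algorithm with $i$ past and $i$ future block rows, computed from the triangular factor of the data matrix as in [12], has depth $L=2i$. Theorem 4.1 applies to it for every choice of weighting matrices and regularization computed from that factor.

For $\mu\ge1$ and large $T/L$, there is thus a record on which the algorithm's relative misfit, $\operatorname{dist}(w,\mathcal B_T)/\|w\|$, is bounded below by a constant, while the optimal relative misfit is $O((L/T)^N)$. A bounded worst-case cost ratio requires a depth proportional to $T$.

This is compatible with the experiment in [6, sect. 6.1], which uses a fixed system and random noise. Our systems vary with $T$, as under increasingly fast sampling, and the perturbations are deterministic. Algorithms that return to the raw record, for example to re-estimate the input matrices, are outside the scope of the bound.

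**6.2. TLS as an initial approximation.** TLS has depth $s+1$. For $d=1$, the cost (1.1) equals the sum in (3.6) with $k=1$, and it is at most $(s+1)f_0$. The TLS solution, when it exists, is therefore within a factor $O(T^{2s})$ of the STLS optimum. For $\mu\ge1$, Theorem 2.2 shows that no method of fixed depth improves this rate.

For $d\ge2$ we have $s+1\le N$. If $\mu\ge1$ and $T\ge T_0$, then neither TLS nor any other rule based on $C^\top C$ has a finite guarantee, even with $T$ fixed. A finite guarantee first becomes possible at depth $ds+1$.

## 7. Conclusions.

For block-Hankel STLS with at least one input, compression to a Gram matrix of depth $N<L\le T/2$ costs a worst-case factor of exact order $(T/L)^{2N}$. At smaller depth the loss is unbounded on long records. The passes over the data in the algorithm of [6] therefore cannot be replaced by this compression with bounded loss unless the depth grows in proportion to the record length.

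The upper bound is attained by minimizing the explicit function (3.1). The cost of evaluating it from $\Phi_L$ does not depend on $T$, but we do not claim that it can be minimized globally in an efficient way. For models without inputs, our upper and lower bounds differ by one factor $T/L$, and we have not closed this gap.

## REFERENCES

[1] C. Aubel and H. Bölcskei, *Deterministic performance analysis of subspace methods for cisoid parameter estimation*, arXiv:1604.07196, 2016.

[2] D. Bauer, *Asymptotic properties of subspace estimators*, Automatica, 41 (2005), pp. 359–376.

[3] A. Böttcher and S. M. Grudsky, *Spectral Properties of Banded Toeplitz Matrices*, SIAM, Philadelphia, 2005.

[4] G. H. Golub and C. F. Van Loan, *Matrix Computations*, 3rd ed., Johns Hopkins University Press, Baltimore, 1996.

[5] M. Jansson and B. Wahlberg, *On consistency of subspace methods for system identification*, Automatica, 34 (1998), pp. 1507–1519.

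[6] I. Markovsky, S. Van Huffel, and R. Pintelon, *Block-Toeplitz/Hankel structured total least squares*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1083–1099.

[7] I. Markovsky, J. C. Willems, S. Van Huffel, B. De Moor, and R. Pintelon, *Application of structured total least squares for system identification and model reduction*, IEEE Trans. Automat. Control, 50 (2005), pp. 1490–1500.

[8] B. Roorda and C. Heij, *Global total least squares modeling of multivariable time series*, IEEE Trans. Automat. Control, 40 (1995), pp. 50–63.

[9] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, RI, 1975.

[10] K. Usevich and I. Markovsky, *Variable projection for affinely structured low-rank approximation in weighted 2-norms*, J. Comput. Appl. Math., 272 (2014), pp. 430–448; arXiv:1211.3938.

[11] I. Vajk, *Identification methods in a unified framework*, Automatica, 41 (2005), pp. 1385–1393.

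[12] P. Van Overschee and B. De Moor, *Subspace Identification for Linear Systems: Theory, Implementation, Applications*, Kluwer Academic, Dordrecht, 1996.
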